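# The Computational Complexity of Cooperative Teaching and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subset teaching model of Zilles, Lange, Holte, and Zinkevich (2011), a teacher and a learner shorten their samples by reasoning repeatedly about each other's choices. The resulting sample complexity is the *subset teaching dimension* (STD). This article asks how hard that reasoning is when the concept class $C$ is given explicitly, as a table.

We show that each round of reasoning costs exactly one quantifier alternation. Deciding whether a given number of examples suffices after $k$ rounds is $\Sigma^p_{k+1}$-complete, and deciding whether $STD(C)=1$ is PSPACE-complete. Even if $STD(C)=1$ is guaranteed, it is PSPACE-hard for the learner to interpret a single example.

Approximation does not help. We prove that $STD(C)<\sqrt{2|C|}$ for every class, and that it is PSPACE-hard to distinguish $STD(C)=1$ from $STD(C)\ge|C|^{1/2-\varepsilon}$. All hardness results hold for classes of recursive teaching dimension 1 and VC-dimension at most 2, whereas VC-dimension 1 forces $STD(C)=1$. Balbach's teaching dimension, which is defined by a very similar iteration, can be computed in quasi-polynomial time.

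**Keywords:** Teaching dimension, Subset teaching sets, Polynomial hierarchy, PSPACE-completeness

## 1. Introduction

A learner who trusts its teacher can draw conclusions from the choice of examples as well as from their labels. A teacher who knows this can omit examples, a learner who knows that can draw further conclusions, and so on. Models of cooperative teaching thus save data by spending reasoning.

Subset teaching, introduced by Zilles et al. (2011), formalizes this directly. Initially, every concept is associated with its teaching sets of minimum size. In each round, these sets are replaced by those of their subsets that occur in no set of any other concept and are as small as possible. The process ends when nothing changes. The saving can be dramatic: for monomials over $m$ variables, the worst case drops from $2^m$ examples to two.

Zilles et al. study the data saved and explicitly leave computation aside. We look at the other side of the trade: *How much computation is hidden in the assumption that each partner can anticipate the other?*

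One might expect the answer to be "as much as in finding a minimum teaching set", a set cover problem. After all, the whole class is written out in the input, samples only ever shrink, and the number of rounds is polynomial. However, consider the argument of a teacher who shortens a sample to $S$ in the first round:

> There is *no* minimum teaching set of another concept that contains $S$.

In the second round, the argument refers to the outcome of the first:

> There is *no* sample containing $S$ that another concept could adopt on the grounds that there is *no* minimum teaching set of a rival concept containing it.

Every round adds a negated existential quantifier over samples. We show that concept classes can make use of all these quantifiers. As a consequence, the $k$th round is complete for level $k+1$ of the polynomial hierarchy (Theorem 11), and the limit is PSPACE-complete, even to approximate (Theorem 12). The difficulty affects the execution of the protocol by either partner (Theorem 14).

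The classes we construct are very easy by other standards. Their concepts have at most four elements, and each concept can be taught with at most one example in the recursive teaching model. The hardness therefore comes from the mutual reasoning itself.

The proof has two parts. Section 4 shows that, under a mild condition, any collection of set families described by Boolean formulas can be planted in a concept class of polynomial size. Section 5 designs families whose evolution evaluates a quantified formula. Section 6 draws the conclusions, and Section 7 contrasts them with Balbach's model.

## 2. Related work

Teaching sets go back to Shinohara and Miyano (1991) and Goldman and Kearns (1995), who showed that finding smallest ones is NP-hard. Balbach (2008) proposed iterating the teacher's and the learner's reasoning, based on sample sizes. Zilles et al. (2011) based the iteration on sample contents, and also introduced the recursive teaching dimension (RTD). Subset teaching was later applied to sequential decision making by Walsh and Goschin (2012). Mansouri et al. (2022) modified it to obtain a parameter bounded by the VC-dimension. We know of no earlier classification of the computational complexity of STD.

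For explicitly given classes, the related parameters that have been classified are of much lower complexity. Bounding the no-clash teaching dimension is NP-hard (Kirkpatrick et al., 2019) and clearly in NP. On inputs of size $n$, the RTD is computable in time $n^{O(\log n)}$, which Manurangsi (2023) proved optimal under the exponential time hypothesis. The VC-dimension is also computable in quasi-polynomial time (Papadimitriou and Yannakakis, 1996). Completeness for $\Sigma_3^p$ and for PSPACE is known for parameters of classes encoded succinctly by circuits (Schaefer, 1999, 2000). Our results need no such encoding.

Outside learning theory, van de Pol et al. (2016) analyze a PSPACE-complete model of reasoning about other agents' beliefs. There, nested formulas and updates are part of the input. Here the rule of reasoning is fixed, and the input is only a table of labels.

We borrow several tools. The marks in Section 4 adapt the class of all one- and two-element sets used by Zilles et al. (2011, Theorem 18). The graphs in that section come from the textbook reduction to vertex cover (Garey and Johnson, 1979). The counting in Theorem 3 is in the spirit of the bound on the average teaching dimension by Kushilevitz et al. (1996). Proposition 15 refines the halving argument behind $RTD(C)\le\log_2|C|$; see Doliwa et al. (2014).

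## 3. The subset teaching dimension

A concept class $C$ is a set of subsets of a finite instance space $X$. Unless stated otherwise, $|C|\ge2$. Algorithms receive $C$ as its $|C|\times|X|$ incidence matrix.

A sample is a set of examples from $X\times\{+,-\}$, and $\mathit{Cons}(S,C)$ is the set of concepts consistent with the sample $S$. We call $S$ a teaching set for $c$ if $\mathit{Cons}(S,C)=\{c\}$. The family of teaching sets for $c$ of minimum size is $TS(c,C)$, and that size is $TD(c,C)$.

The number $RTD(C)$ is the least $d$ for which $C$ can be ordered as $c_1,\dots,c_z$ with $TD(c_i,\{c_i,\dots,c_z\})\le d$ for all $i$. The VC-dimension $VCD(C)$ is the largest size of a set of instances that is shattered, *i.e.*, on which $C$ realizes all labelings.

### 3.1 The model

It is convenient to define the iteration for arbitrary set families.

**Definition 1** *A system over a finite set $U$ is a tuple $F=(F_p)_{p\in P}$, indexed by at least two players, with the following properties.*

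- *Each $F_p$ is a nonempty family of subsets of $U$ of a common size $\|F_p\|$.*
- *No member of $F_p$ is contained in a member of $F_q$ for $q\ne p$.*

*Player $p$ covers a set $S$ if $S$ is contained in a member of $F_p$. The set $S$ is private to $p$ if $p$ is the only player covering it. The successor of $F$ assigns to each player the family of its private sets of minimum size. We write $F^0=F$, and $F^{t+1}$ for the successor of $F^t$. Statements made "at time $t$" refer to $F^t$.*

The families $F_c=TS(c,C)$ form a system whose players are the concepts, because a teaching set for one concept is inconsistent with all others. For this system, Zilles et al. (2011, Definition 16) write
$$STS^t(c,C)=F^t_c\qquad\text{and}\qquad STD^t(c,C)=\|F^t_c\|.$$
We put $STD^t(C)=\max_c STD^t(c,C)$. The eventual values of these sequences are denoted by $STS(c,C)$, $STD(c,C)$, and $STD(C)$.

In an *STS-protocol*, the teacher presents a member of $STS(c,C)$ for the target $c$, and the learner returns $c$ on every member of $STS(c,C)$. The learner's behavior on other samples will not matter.

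We call a player *settled* if its sets have size 1.

**Lemma 2** *Let $F$ be a system.*

1. *$F^1$ is a system. For every $p$, either $\|F^1_p\|<\|F_p\|$ or $F^1_p=F_p$. In particular, the iteration for a class $C$ is stationary from time $|C||X|$ on.*
2. *A settled player keeps its family forever. The private sets of an unsettled player are the nonempty sets that it covers and no other unsettled player covers.*

*Proof.* Assertion 1. Every member of $F_p$ is private to $p$. This gives the stated alternative, and also the time bound, since the initial sizes sum to at most $|C||X|$. A member of $F^1_p$ lies in no member of $F_q$ for $q\ne p$, and hence in no member of $F^1_q$.

Assertion 2. The empty set is never private, so a settled player's sets cannot shrink. The nonempty sets covered by a settled player are members of its family, so nobody else covers them. □

Settled players can therefore be ignored. If two systems have the same unsettled players with the same families, then these players have the same families at all later times.

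### 3.2 Two upper bounds

The following two results mark the limits of what a hardness proof can achieve.

**Theorem 3** *If $STD^1(C)=s$, then $|C|\ge s(s+1)/2+1$. In particular, $STD(C)<\sqrt{2|C|}$.*

*Proof.* We first show that, for every nonempty class $C$ and every subclass $H$ of size $h\ge1$,
$$\sum_{c\in H}TD(c,C)\le|C|-1+\binom h2.\tag{1}$$
For $h=1$, use one example against each other concept. For $h>1$, choose an instance that splits $H$ into nonempty parts of sizes $h_0$ and $h_1$, and split $C$ accordingly. Present this instance first and apply induction to both parts. The sum is then at most
$$h+|C|-2+\binom{h_0}2+\binom{h_1}2=h+|C|-2+\binom h2-h_0h_1 .$$
Since $h_0h_1\ge h-1$, this proves (1).

Now let $STD^1(c,C)=s$, and let $H'$ consist of all $c'\ne c$ with $TD(c',C)\ge s$. Assume $|H'|\le s-1$. A minimum teaching set for $c$ then has a subset $S$ of size $s-1$ that is inconsistent with every concept in $H'$. No concept in $H'$ covers $S$. If some $c'\notin H'\cup\{c\}$ covered $S$, then $S$ would itself be a teaching set for $c'$, although it is consistent with $c$. So $S$ is private to $c$, contradicting $STD^1(c,C)=s$.

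Hence there are $s+1$ concepts of teaching dimension at least $s$, and (1) yields $s(s+1)\le|C|-1+s(s+1)/2$. □

For $s\ge3$, the class of all one- and two-element subsets of $s+1$ instances has STD equal to $s$ (Zilles et al., 2011, Theorem 18). It has $(s+1)(s+2)/2$ concepts, so by Theorem 3 no class of the same cardinality has a larger STD.

**Proposition 4** *If $VCD(C)=1$, then $STD^1(C)=STD(C)=1$.*

*Proof.* It suffices to show that minimum teaching sets of distinct concepts are disjoint. For an example $e$, let $N(e)$ be the set of concepts inconsistent with $e$. No two instances are shattered, so for any examples $e,f$ one of the sets
$$N(e)\cap N(f),\quad N(e)\setminus N(f),\quad N(f)\setminus N(e),\quad C\setminus(N(e)\cup N(f))$$
is empty. If $e\ne f$ belong to the same minimum teaching set, then the last three are nonempty, and so $N(e)\cap N(f)=\emptyset$.

Assume $e\in S\cap S'$, where $S\in TS(c,C)$, $S'\in TS(c',C)$, and $c\ne c'$. Choose $f\in S$ with $c'\in N(f)$, and $f'\in S'$ with $c\in N(f')$. Both differ from $e$, so the nonempty set $N(e)$ avoids $N(f)\cup N(f')$. Also $c'\in N(f)\setminus N(f')$ and $c\in N(f')\setminus N(f)$. It follows that $N(f)\cap N(f')=\emptyset$.

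Reversing the label of $f'$ therefore gives an example that is consistent with $c$ and eliminates all of $N(e)\cup N(f)$. It can replace both $e$ and $f$ in $S$, a contradiction. □

## 4. Planting a system in a concept class

Systems are much easier to design than concept classes. The obstacle to passing from one to the other is that a teaching set must distinguish its concept from all others. The examples serving this purpose, and those encoding the desired family, tend to form small private sets that destroy the intended behavior. We neutralize them with many copies of players that are active in the first round only.

**Definition 5** *A set $E$ of players is a shield for a system $F$ if the following conditions hold.*

1. *Every player in $E$ is settled at time 1.*
2. *If $p\notin E$ covers $S$ at time 0 and $|S|<\|F^1_p\|$, then some player in $E$ covers $S$ at time 0.*

A 3-CNF formula whose variables include $U$ *describes* the family of all sets of the form $\{u\in U\mid\alpha(u)=1\}$, where $\alpha$ is a satisfying assignment. Its size is the number of variables plus the number of clauses. We assume that there is at least one clause, and that every clause has three literals, possibly repeated.

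We call a class $C$ *simple* if each concept has at most four elements, $VCD(C)\le2$, and $RTD(C)=1$.

**Theorem 6** *Let $F$ be a system over $U$ with $\pi$ players. Given a shield $E$ and formulas of size at most $\sigma$ describing the families $F_p$, one can construct in polynomial time a class $C$ over some $X\supseteq U$, with distinct concepts $c_p$ for $p\notin E$, such that the following assertions hold.*

1. *For all $t\ge1$ and $p\notin E$,*
$$STS^t(c_p,C)=\{S\times\{-\}\mid S\in F^t_p\}.$$
*All other concepts are settled from time 1 on.*
2. *$C$ is simple, and $|C|=O(\pi^2\sigma^2)$.*

*Proof.* Give each player $p\notin E$ one *representative*, also called $p$. Give each player in $E$ exactly $|U|+1$ representatives. Let $R$ be the set of all representatives.

For $r\in R$, build a graph $\Gamma_r$ from the formula of its player. Every variable contributes two adjacent vertices, one for each of its literals. Every clause contributes a triangle, whose corners are joined to the respective literals of the clause. The positive literal of $u\in U$ is the vertex $u$ itself. All remaining vertices are new and form a set $W_r$. Note that every edge of $\Gamma_r$ meets $W_r$.

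A vertex cover needs one vertex per variable and two per clause. A cover with exactly this many vertices selects a satisfying assignment, and every satisfying assignment extends to such a cover. As the formula is satisfiable, we obtain, for a representative $r$ of $p$,
$$\{K\cap U\mid K\text{ is a minimum vertex cover of }\Gamma_r\}=F_p.\tag{2}$$

Let $W=\bigcup_{p\notin E}W_p$, and let $M=\{m_r\mid r\in R\}$ be a set of new instances, called *marks*. Define
$$D_r=\begin{cases}(M\setminus\{m_r\})\cup W,&\text{if $r$ represents a player in }E,\\ M\setminus\{m_r\},&\text{otherwise.}\end{cases}$$
This set contains no vertex of $\Gamma_r$. Let $\mathcal H_r$ consist of the edges of $\Gamma_r$ and the singletons $\{x\}$ with $x\in D_r$. For every $r\in R$, the class $C$ contains the concept $c_r=\{m_r\}$ and the *decoys*
$$\{m_r\}\cup H\cup\{x_{r,H,i}\}\qquad(H\in\mathcal H_r,\ i\in\{1,2\}),$$
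where each $x_{r,H,i}$ is a new instance.

Assertion 1. A decoy is identified by the positive example on its own new instance. So decoys are settled at time 0 and can be ignored. Below, we identify a sample consistent with $c_r$ with its set of instances.

*Fact 1: The minimum teaching sets for $c_r$ are the sets $D_r\cup K$, where $K$ is a minimum vertex cover of $\Gamma_r$. All their examples are negative.*

A set that meets every member of $\mathcal H_r$ eliminates the decoys of $r$. It contains $M\setminus\{m_r\}$, so it also eliminates all concepts built for other representatives. Conversely, if a teaching set misses some $H\in\mathcal H_r$, it must contain both $x_{r,H,1}$ and $x_{r,H,2}$. Replacing these two instances by one element of $H$ gives a smaller teaching set. So the minimum teaching sets are exactly the minimum hitting sets of $\mathcal H_r$, which are the sets stated.

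*Fact 2: If $r$ represents a player in $E$, then $c_r$ is settled at time 1.*

Every vertex cover of $\Gamma_r$ contains a corner of a triangle. This corner lies in $W_r$, which is disjoint from $W$. By Fact 1 it forms a private set.

*Fact 3: For $p\notin E$, the family of $c_p$ at time 1 is $F^1_p$.*

By (2) and Fact 1, a subset of $U$ is private to $c_p$ if and only if it is private to $p$ in $F$. Put $s=\|F^1_p\|\le|U|$. It remains to show that every set $S$ private to $c_p$ with $|S|\le s$ lies in $U$.

Assume otherwise. Then $|S\cap U|<s$, and $p$ covers $S\cap U$. Hence some $g\in E$ covers $S\cap U$. One of the $|U|+1$ representatives $r$ of $g$ satisfies $m_r\notin S$. Then
$$S\setminus U\subseteq(M\setminus\{m_r\})\cup W_p\subseteq D_r.$$
By (2) and Fact 1, $c_r$ covers $S$. This contradicts the privacy of $S$.

At time 1, the system of $C$ and the system $F^1$ thus differ only in settled players. Lemma 2 gives the assertion for all later times.

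Assertion 2. Concepts clearly have at most four elements. To see that $RTD(C)=1$, list the decoys first. Among the remaining concepts, $c_r$ is identified by $(m_r,+)$.

Assume that three instances are shattered. None of them is an $x_{r,H,i}$, since such an instance lies in only one concept. Some concept contains all three, so they form a set $\{m_r\}\cup H$ with $H$ an edge of $\Gamma_r$. Some other concept contains $H$ but not $m_r$, so $H$ is also an edge of $\Gamma_{r'}$ for some $r'\ne r$. This is impossible because $H$ meets $W_r$.

Finally, $|R|=O(\pi\sigma)$ and $|\mathcal H_r|=O(\pi\sigma)$ for every $r$, which gives the bound on $|C|$. □

## 5. Evaluating formulas by cooperation

We will assign one player to each quantifier of a formula. All players act simultaneously, whereas the quantifiers must be evaluated in order. We therefore need a device that makes a player wait for a prescribed number of rounds and then leaves no trace.

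### 5.1 Fuses

**Definition 7** *Let $\mathcal B$ be a nonempty family of sets of size $n\ge1$, and let $\ell\ge0$. A fuse for $\mathcal B$ lasting until time $\ell$ consists of players $g_0,\dots,g_\ell$ with families*
$$F_{g_i}=\bigl\{\{a_i\}\cup S\ \bigm|\ |S|=n\text{ and }S\subseteq B\cup\{a_{i+1},\dots,a_\ell\}\text{ for some }B\in\mathcal B\bigr\}.$$
*Here $a_0,\dots,a_\ell$ are new elements, used by no player outside the fuse.*

No member of $F_{g_i}$ is contained in a set of another player. Indeed, the only other players using $a_i$ are the $g_j$ with $j<i$. Their sets also have size $n+1$ and contain $a_j$, which $g_i$ does not use.

**Lemma 8** *In any system containing such a fuse, $g_i$ has its initial family at all times $t\le i$ and is settled from time $i+1$ on. At time $t\le\ell$, the player $g_t$ covers all members of $\mathcal B$, and all proper subsets of members of $F_{g_i}$ for $i>t$.*

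*Proof.* By definition, the initial family of $g_t$ covers the sets listed. Now use induction on $t$. Suppose that at time $t$ the players $g_0,\dots,g_{t-1}$ are settled and $g_t,\dots,g_\ell$ have their initial families. Then $\{a_t\}$ is private to $g_t$, which is therefore settled at time $t+1$. For $i>t$, no proper subset of a member of $F_{g_i}$ is private, so $g_i$ keeps its family. □

### 5.2 One quantifier per round

Let $k\ge1$. Let $Y_0,\dots,Y_k$ be disjoint nonempty blocks of Boolean variables with $s=|Y_0|\ge2$, and let $\varphi$ be a formula over these variables. We regard an assignment $y_j$ to $Y_j$ as a set of $|Y_j|$ literals. Define $\psi_k=\varphi$ and
$$\psi_j(y_0,\dots,y_j)\iff\neg\exists y_{j+1}\ \psi_{j+1}(y_0,\dots,y_{j+1})\qquad(0\le j<k).$$
Let $\mathit{Even}$ and $\mathit{Odd}$ be the families of assignments to $Y_0$ with an even and an odd number of positive literals, respectively. Every proper subset of an assignment to $Y_0$ extends to a member of either family. Our system will compute
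$$L=\{y_0\in\mathit{Even}\mid\psi_0(y_0)\}.$$

Families in a system must be nonempty, so we add a dummy value for $y_0$. This is a set $\omega$ of $s$ new elements. Fix a variable $w\in Y_1$, and declare $\varphi(\omega,y_1,\dots,y_k)$ true exactly if $y_1$ makes $w$ true. For $j\ge1$, the predicate $\psi_j(\omega,\cdot)$ is then equivalent to $w$ or to $\neg w$. Consequently, $\psi_0(\omega)$ is false.

Literals and elements of $\omega$ are called *base elements*. Let $A_j$ be the family of all sets $y_0\cup\dots\cup y_j$ in which $y_0\in\mathit{Even}\cup\{\omega\}$ and $y_1,\dots,y_j$ are assignments to their blocks. These sets have size $n_j=|Y_0|+\dots+|Y_j|$. Let $\Psi_j$ consist of the members of $A_j$ that satisfy $\psi_j$. Then $\Psi_0=L$, and $\Psi_j\ne\emptyset$ for $j\ge1$. Moreover, for $j<k$,
$$\Psi_j=\{y\in A_j\mid y\text{ is contained in no member of }\Psi_{j+1}\}.\tag{3}$$

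Take new elements $b_0,\dots,b_{k-1}$, and introduce the following players.

- A player $p_k$ with family $\Psi_k$.
- For each $j<k$, a player $p_j$ with family $\{y\cup\{b_j\}\mid y\in A_j\}$.
- For each $j<k$, a fuse $g_{j,0},\dots,g_{j,k-1-j}$, lasting until time $k-1-j$, for
$$\mathcal B_j=\{(y\setminus\{e\})\cup\{b_j\}\mid y\in A_j,\ e\in y\}.$$

We complete this collection in two ways.

- The system $F$ has one more player $q$, with family $\mathit{Odd}$.
- The system $G$ has instead a fuse $h_0,\dots,h_{k+1}$, lasting until time $k+1$, for $\{y\setminus\{e\}\mid y\in\mathit{Even},\ e\in y\}$.

Both are systems. Each set of $p_k$ contains a literal of $Y_k$, which nobody else uses. For $j<k$, each set of $p_j$ contains $b_j$ and $n_j$ base elements, whereas any set of another player that contains $b_j$ has fewer base elements. The literals of $Y_0$ in a set of a player other than $q$ extend to an even assignment, so no such player covers a member of $\mathit{Odd}$. Players in fuses were dealt with after Definition 7.

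**Lemma 9** *In both $F$ and $G$, the following statements hold at every time $t$ with $0\le t\le k$.*

1. *For $j>k-t$, the player $p_j$ is settled.*
2. *For $j<k-t$, the player $p_j$ has its initial family. So does $q$, if present.*
3. *The player $p_{k-t}$ has the family $\Psi_{k-t}$, except when $t=k$ and $L=\emptyset$. In that case $p_0$ has its initial family.*

*Proof.* The statements hold for $t=0$. Suppose they hold for some $t<k$, and put $i=k-t\ge1$. By Lemma 8, at time $t$ all players in the fuses for $\mathcal B_j$ with $j\ge i$ are settled. For $j<i$, the player $g_{j,t}$ covers all members of $\mathcal B_j$. We determine the families at time $t+1$.

*Case 1. The player $p_i$.* It is the only unsettled player using literals of $Y_i$. So it becomes settled.

*Case 2. A player $p_j$ with $j<i$.* Let $y\in A_j$. Every proper subset of $y\cup\{b_j\}$ other than $y$ omits an element of $y$, and is thus covered by $g_{j,t}$. So $y$ is the only proper subset that can be private.

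If $j<i-1$, then $y$ is covered by $p_{j+1}$, which has its initial family. Hence $p_j$ keeps its family.

Let $j=i-1$. The sets of $p_0,\dots,p_{j-1}$ and of all unsettled fuse players have fewer than $n_j$ base elements, so they do not contain $y$. Nor does any member of $\mathit{Odd}$. Hence $y$ is private to $p_j$ if and only if $p_i$ does not cover it. By (3), this means $y\in\Psi_j$. So the new family of $p_j$ is $\Psi_j$ if $\Psi_j\ne\emptyset$. Otherwise $j=0$ and the family is unchanged.

*Case 3. The player $q$.* Every proper subset of an odd assignment is covered by $p_0$, which has its initial family at time $t$. So $q$ keeps its family. □

Table 1 illustrates the lemma.

| time | $p_3$ | $p_2$ | $p_1$ | $p_0$ | $q$ |
|---|---|---|---|---|---|
| 0 | $\Psi_3$ | initial | initial | initial | $\mathit{Odd}$ |
| 1 | settled | $\Psi_2$ | initial | initial | $\mathit{Odd}$ |
| 2 | settled | settled | $\Psi_1$ | initial | $\mathit{Odd}$ |
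| 3 | settled | settled | settled | $L$ if nonempty, else initial | $\mathit{Odd}$ |

Table 1: Evolution of the system $F$ for $k=3$. The fuses are not shown.

It remains to check that Theorem 6 applies.

**Lemma 10** *Consider either of the systems $F$ and $G$.*

1. *The player $p_k$ and the first players of all fuses form a shield.*
2. *There are $O(k^2)$ players. Their families are described by formulas of size $O(n_k+|\varphi|+k^2)$, which can be constructed in polynomial time.*

*Proof.* Assertion 1. These players are settled at time 1 by Lemmas 8 and 9. The second condition of Definition 5 concerns only proper subsets of initial sets. For the remaining fuse players it follows from Lemma 8. All proper subsets of members of $\mathit{Odd}$ are covered by $g_{0,0}$.

Now let $j<k$ and $y\in A_j$. All proper subsets of $y\cup\{b_j\}$ other than $y$ are covered by $g_{j,0}$. If $j<k-1$, then $y$ lies in a member of $\mathcal B_{k-1}$ and is covered by $g_{k-1,0}$. If $j=k-1$ and $y$ is smaller than the sets of $p_j$ at time 1, then $y$ is not private. By Case 2 above, it is covered by $p_k$.

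Assertion 2. The number of players is immediate, and the ground set $U$ has size $O(n_k+k^2)$. To verify membership in any of the families, guess the set $y$ and, where applicable, the element $e$ from its definition. Then test a constant number of inclusions, cardinalities and parities, test that the assignments are well formed, and for $p_k$ evaluate $\varphi$. Counting has circuits of linear size, so a circuit of size $O(|U|+|\varphi|)$ suffices. Introducing one variable per gate turns it into a 3-CNF formula of proportional size. □

## 6. The complexity of subset teaching

We use two classical facts. Truth of prenex quantified Boolean sentences is PSPACE-complete (Stockmeyer and Meyer, 1973). For sentences with $k+1$ alternating quantifier blocks, the first existential, it is $\Sigma^p_{k+1}$-complete (Stockmeyer, 1976; Wrathall, 1976).

After negating the quantifier-free part if necessary, an alternating prefix $\forall y_1\exists y_2\cdots$ with $k$ blocks can be written as $\neg\exists y_1\neg\exists y_2\cdots\neg\exists y_k$. This is the form used in Section 5.

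### 6.1 A fixed number of rounds

**Theorem 11** *For every fixed $k\ge1$, it is $\Sigma^p_{k+1}$-complete to decide, given $C$ and $d$, whether $STD^k(C)\le d$. Hardness holds for simple classes.*

*Proof.* For membership, suppose that a table of numbers $d_i(c)$ is supplied along with $C$. Define predicates $V_i$ as follows.

- $V_0(c,S)$ holds if $S$ is contained in a teaching set for $c$ of size $d_0(c)$.
- $V_{i+1}(c,S)$ holds if there is a sample $Z\supseteq S$ of size $d_{i+1}(c)$ such that $V_i(c,Z)$ holds and $V_i(c',Z)$ fails for all $c'\ne c$.

By induction, $V_i\in\Sigma^p_{i+1}$. If $d_j(c)=STD^j(c,C)$ for all $c$ and all $j\le i$, then $V_i(c,S)$ says that $c$ covers $S$ at time $i$.

The question whether $STD^0(c,C)\le r$ is in NP. For $i\ge1$, the inequality $STD^i(c,C)\le r$ says that some sample of size at most $r$ is private to $c$ at time $i-1$. Given the correct rows $0,\dots,i-1$ of the table, this is a $\Sigma^p_{i+1}$ question. Hence a polynomial-time machine with a $\Sigma^p_k$ oracle can compute rows $0,\dots,k-1$ in turn. It then guesses a sample of size at most $d$ for every concept, and checks with the same oracle that each is private at time $k-1$. The problem is thus in $\Sigma^p_{k+1}$.

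For hardness, take a sentence $\exists y_0\neg\exists y_1\cdots\neg\exists y_k\,\varphi$. Add to $Y_0$ a variable that does not occur in $\varphi$. The sentence is then true if and only if $L\ne\emptyset$. Let $C$ be the class obtained from $F$ by Lemma 10 and Theorem 6.

At time $k$, all players other than $p_0$ and $q$ are settled, by Lemmas 8 and 9. The sets of $q$ have size $s$. The sets of $p_0$ have size $s$ if $L\ne\emptyset$, and size $s+1$ otherwise. So the sentence is true if and only if $STD^k(C)\le s$. □

### 6.2 The limit

In the last proof, the two outcomes differ by a single example. If the iteration continues, the player $q$ can amplify this difference to almost the entire range permitted by Theorem 3.

**Theorem 12**

1. *$STD(C)$ can be computed in polynomial space.*
2. *For every fixed $\varepsilon$ with $0<\varepsilon<1/2$, it is PSPACE-hard to distinguish simple classes with $STD(C)=1$ from simple classes with $STD(C)\ge|C|^{1/2-\varepsilon}$.*

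*In particular, deciding whether $STD(C)=1$ is PSPACE-complete.*

*Proof.* Assertion 1. By Lemma 2, it suffices to compute the table from the previous proof up to row $|C||X|$. The predicate $V_i$ can be evaluated by a recursion of depth $i+1$, in which each level runs through all samples and concepts. Each level needs polynomial space, and so does the table.

Assertion 2. Take a sentence $\Phi=\neg\exists y_1\cdots\neg\exists y_k\,\varphi$ of length $N$, where now $k$ depends on the input. Let $Y_0$ consist of $s$ variables that do not occur in $\varphi$, with $s$ to be chosen below. Then $L=\mathit{Even}$ if $\Phi$ is true, and $L=\emptyset$ otherwise. Let $C$ be the class obtained from $F$. At time $k$, only $p_0$ and $q$ are unsettled.

*Case 1. $\Phi$ is true.* At time $k$, the families of $p_0$ and $q$ are $\mathit{Even}$ and $\mathit{Odd}$. Each of these players covers all proper subsets of the other's sets. Nothing changes any more, and $STD(C)=s$.

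*Case 2. $\Phi$ is false.* At time $k$, the player $p_0$ still has its initial family, and $\{b_0\}$ is private to it. So $p_0$ is settled at time $k+1$. Every singleton that $q$ covers is then private, and $q$ is settled at time $k+2$. Hence $STD(C)=1$.

By Lemma 10 and Theorem 6, there is a constant $\gamma$ such that $|C|\le\gamma N^4s^2$ whenever $s\ge N^2$. Choose the least $s\ge\max\{2,N^2\}$ with $s^{2\varepsilon}\ge\gamma N^4$. This is polynomial in $N$, and
$$|C|^{1/2-\varepsilon}\le s^{(2+2\varepsilon)(1/2-\varepsilon)}\le s.\qquad\square$$

By Theorem 3, the constant answer 1 approximates $STD(C)$ within a factor of $\sqrt{2|C|}$. Unless P = PSPACE, no polynomial-time algorithm improves on the exponent $1/2$. By Proposition 4, the bound on the VC-dimension in Theorem 12 cannot be lowered either.

There is also a structural consequence. Zilles et al. (2011, Theorem 29) replace the recursive definition of RTD by a single minimization over teaching plans. One should not expect anything similar for STD.

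**Corollary 13** *Unless the polynomial hierarchy equals PSPACE, the property $STD(C)=1$ cannot be expressed by a fixed number of quantifiers over objects of polynomial size followed by a polynomial-time test.*

*Proof.* Such an expression would place a PSPACE-complete problem in the polynomial hierarchy. □

### 6.3 Interpreting a single example

The proof of Theorem 12 shows that the teacher in any STS-protocol has a PSPACE-hard task, since the size of its sample for $c_q$ reveals whether $\Phi$ is true. One might hope that the learner is better off, because it is handed a finished sample. The system $G$ shows otherwise, even when all samples have size 1.

**Theorem 14** *The following problem is PSPACE-hard. Given are a simple class $C$, concepts $c\ne c'$, and an example $e$, with the promise that $STD(C)=1$ and $\{e\}\in STS(c,C)\cup STS(c',C)$. Decide whether $\{e\}\in STS(c,C)$.*

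*Proof.* Take $\Phi$ and $Y_0$ as in the previous proof, now with $s=2$. Let $C$ be the class obtained from $G$. Put $c=c_{p_0}$ and $c'=c_{h_{k+1}}$, and let $e=(v,-)$ for a literal $v$ of $Y_0$. At time $k$, the unsettled players are $p_0$, $h_k$, and $h_{k+1}$.

*Case 1. $\Phi$ is true.* At time $k$, the family of $p_0$ is $\mathit{Even}$. By Lemma 8, the fuse covers all proper subsets of its members at times $k$ and $k+1$. At time $k+2$, the player $p_0$ therefore still has this family and is the only unsettled player. Its final family consists of all singletons it covers, including $\{v\}$.

*Case 2. $\Phi$ is false.* At time $k$, the set $\{b_0\}$ is private to $p_0$. At time $k+1$, the player $h_{k+1}$ therefore is the only unsettled player, and it has its initial family. Its final family consists of all singletons it covers, including $\{v\}$.

In both cases $STD(C)=1$. The sample $\{e\}$ teaches $c$ if $\Phi$ is true, and $c'$ if $\Phi$ is false. □

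## 7. Comparison to the Balbach teaching dimension

Unbounded mutual reasoning does not by itself lead to such complexity. Balbach (2008) also iterates until nothing changes, but his learner discards a concept when the sample is too long for it. The limiting values $\beta(c)=BTD(c,C)$ satisfy
$$\beta(c)=\min\bigl\{|S|\ \bigm|\ \{c'\in\mathit{Cons}(S,C)\mid\beta(c')\ge|S|\}=\{c\}\bigr\};\tag{4}$$
see Zilles et al. (2011, Definition 5). Their maximum is $BTD(C)$.

**Proposition 15** *$BTD(C)\le2\lfloor\log_2|C|\rfloor$, and all values $BTD(c,C)$ can be computed in time $(|C||X|)^{O(\log|C|)}$.*

*Proof.* For a sample $S$ consistent with some concept, put $\mu(S)=\lfloor\log_2|\mathit{Cons}(S,C)|\rfloor$. Let $f(c)$ be the minimum of $|S|+2\mu(S)$ over all samples consistent with $c$. The empty sample gives $f(c)\le2\lfloor\log_2|C|\rfloor$. We show $\beta(c)\le f(c)$ by induction on $f(c)$.

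Let $S$ attain $f(c)$. Consider any $c'\ne c$ consistent with $S$, and an instance $x$ on which $c$ and $c'$ differ. Adding $x$ with the label given by $c$ does not decrease $\mu$, by the choice of $S$. Since $|\mathit{Cons}(S,C)|<2^{\mu(S)+1}$, adding $x$ with the opposite label does decrease $\mu$. Hence $f(c')<f(c)$, and by induction $\beta(c')<f(c)$.

Assume $\beta(c)>f(c)$. Since $\beta(c)\le|X|$, we can extend $S$ to a sample of size $f(c)$ consistent with $c$. This sample qualifies in (4), a contradiction.

For the algorithm, let $C_j=\{c\mid\beta(c)\ge j\}$, so that $C_0=C$. By (4), a concept $c\in C_j$ has $\beta(c)=j$ if and only if some sample of size $j$ is consistent with $c$ and with no other member of $C_j$. Thus $C_{j+1}$ is obtained from $C_j$ by enumerating the samples of size $j$. Only values $j\le2\log_2|C|$ are needed. □

## 8. Conclusions

We determined the computational cost of subset teaching for explicitly given concept classes. Each round adds one level of the polynomial hierarchy, and the limit is PSPACE-complete. The hardness persists under nearly the weakest nontrivial approximation guarantee, at the smallest possible VC-dimension, and for a learner who has only one example to interpret.

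This separates three cooperative models that look alike. Between rounds, Balbach's model remembers one number per concept, and recursive teaching remembers which concepts remain. Both dimensions can be computed in quasi-polynomial time. Subset teaching remembers, for each concept, the whole family of samples that the teacher might use. Our construction shows that these families can hold the exponentially large intermediate results of evaluating a quantified formula.

The results concern the worst case, and particular classes, such as the monomials, admit a complete analysis by hand. Unless P = PSPACE, however, a general condition that makes subset teaching efficient must go beyond small concepts, bounded VC-dimension, and bounded recursive teaching dimension.
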